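\documentclass[letterpaper]{article}
\usepackage[round]{natbib}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\title{The Strong Guided Circulation Algorithm: Unique Preference Aggregation within a Constant Factor of Kemeny's Method on Complete Vote Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atkinson, Ganz, Hochbaum and Orlin aggregate pairwise votes by deleting cycles of votes until the remainder is acyclic. Their strong maximum circulation yields a unique partial order from one minimum cost flow computation. However, it can delete $n$ times as many votes as Kemeny's method, even on a \emph{complete} vote graph, in which every voter compares all pairs of the $n$ alternatives. We give a cycle-removal rule that also yields a unique partial order from one minimum cost flow computation and treats the alternatives symmetrically. On complete vote graphs it lowers the factor from $n$ to $8$. On an arbitrary vote graph it deletes at most $8K+4Z$ votes, where $K$ is the number deleted by Kemeny's method and $Z$ is the number of abstentions. No cycle-removal rule can guarantee a constant below $4$ on complete vote graphs, and we attain $4+\epsilon$ on them in polynomial time if the outcome may depend on the labels of the alternatives. A second symmetric rule, based on linear programming, deletes $O(K+Z)$ votes. On every vote graph, its unique partial order extends to an $O(\log n\log\log n)$-approximate Kemeny ranking. The corresponding factor for the strong maximum circulation can be $\Omega(n)$.
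\end{abstract}

\section{Introduction}

Elections, sports leagues and search engines all have to turn conflicting pairwise comparisons into a consistent order. Any method for doing so must set some comparisons aside. Can this be done quickly, without arbitrary choices, and without discarding much more than is necessary?

The method of \citet{kemeny} discards the fewest votes whose removal leaves no cycle. We denote this number by $K$. Computing $K$ is NP-hard \citep{btt}, and different optimal solutions can order a pair in opposite ways. \citet{agho} propose to regard each cycle of votes as a tie, and to remove whole cycles until none is left. The removed votes form a \emph{maximal circulation}, and the remaining votes define a partial order. Their main result is that one choice, the \emph{strong maximum circulation}, gives a unique partial order, is computed by a single minimum cost flow, and is certified by a strengthening of complementary slackness.

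The price is that their rule removes as many votes as it can. The same authors examine the opposite choice, a \emph{minimum maximal circulation}. They show that it is NP-hard to find and that its optimal solutions can conflict. They close by suggesting the study of other efficient cycle-removal rules with unique outcomes, including rules that remove fewer votes.

We show that uniqueness and the single flow computation can be kept while the number of removed votes is controlled. We begin with a provisional order, called a \emph{guide}. We then reward the removal of votes that do not follow the guide, and charge for the removal of votes that do. The empty guide gives back the strong maximum circulation. Our main rule takes its guide from the Borda scores.

Let $n$ be the number of alternatives. Let $Z$ count abstentions, that is, the occasions on which a voter expresses no strict preference on a pair. The vote graph is \emph{complete} if $Z=0$, as it is when all ballots are full rankings. A rule is \emph{neutral} if relabeling the alternatives merely relabels its partial order. We prove the following.
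\begin{enumerate}
\item On every vote graph, the Borda-guided rule is neutral and gives a unique partial order. It is computed by one minimum cost flow and is certified by strong complementary slackness.
\item It removes at most $8K+4Z$ votes. On complete vote graphs it is therefore within a factor $8$ of both Kemeny's method and the minimum maximal circulation. On complete vote graphs the strong maximum circulation can remove $nK$ votes.
\item On complete vote graphs some maximal circulation removes at most $4K$ votes, and the constant $4$ is best possible. A polynomial time rule, which need not be neutral, attains $4+\epsilon$ on these graphs.
\item A guide obtained by linear programming gives a second neutral polynomial time rule with a unique partial order. It removes $O(K+Z)$ votes. On every vote graph, its order extends to a ranking that contradicts $O(K\log n\log\log n)$ votes. For the strong maximum circulation, every extension may contradict $\Omega(nK)$ votes.
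\end{enumerate}
The circulations we remove are generally not maximum, and the orders can differ from the order of \citet{agho}. The dependence on abstentions cannot be dropped, because a single cycle of $n$ votes has $K=1$ and must be removed entirely. We do not know the best constant for neutral rules on complete vote graphs; it lies between $4$ and $8$.

The dual of the maximum circulation problem was studied under the name agony by \citet{gupte} and \citet{tatti}. Recent flow algorithms \citep{chen,wice} solve the problem much faster, but do not change what is removed. On complete vote graphs, Kemeny's objective has constant-factor approximations \citep{acn} and an approximation scheme \citep{kms}. Sorting by Borda score is a $5$-approximation \citep{cfr}, and our analysis borrows a step from that proof. Those results delete individual votes, and we do not improve on them as approximations of $K$. Our task is to bound the further votes that must go when only whole cycles may be deleted. The closest combinatorial work we know bounds feedback arc sets in Eulerian digraphs \citep{hmssy} and in nearly complete digraphs without short cycles \citep{fks}.

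Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:guided} defines guided circulations and shows how to compute them. Section~\ref{sec:bound} proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:packing} treats the linear programming guide, and Section~\ref{sec:minmax} establishes the sharp constant $4$.

\section{Background and Preliminaries}\label{sec:prelim}

\noindent\textbf{Vote graphs and rankings.}
Let $V$ be a set of $n\ge2$ alternatives. The integer $q_{ij}\ge0$ is the number of votes for $i$ over $j$. The vote graph has arc set $A=A(q)=\{(i,j):q_{ij}>0\}$, and $m=|A|$. We write $k\ge1$ for the number of voters. We use only that $q_{ij}+q_{ji}\le k$, and individual ballots need not be transitive. The number of abstentions is
\[
Z=\sum_{\{i,j\}}(k-q_{ij}-q_{ji}).
\]
A \emph{ranking} is a bijection $\pi:V\to\{1,\dots,n\}$, with position $1$ the best. An arc $(i,j)$ is \emph{backward} if $\pi_i>\pi_j$. Let $\kappa(\pi)$ be the number of votes on backward arcs. Then $K=\min_\pi\kappa(\pi)$, and a minimizer is a \emph{Kemeny ranking}.

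\medskip\noindent\textbf{Arrays and circulations.}
An \emph{array} assigns a real number to each ordered pair of distinct alternatives. Entries that we do not specify are zero. For an array $w$, put
\[
|w|=\sum_{i,j}|w_{ij}|,\qquad \partial w(i)=\sum_j(w_{ij}-w_{ji}).
\]
Note that $\|\partial w\|_1\le2|w|$. The \emph{Borda score} of $i$ is $b_i=\partial q(i)$.

A \emph{circulation} is an array $x$ with $0\le x\le q$ and $\partial x=0$. It removes $|x|$ votes, possibly fractionally, and \emph{saturates} $(i,j)$ if $x_{ij}=q_{ij}$. It is \emph{maximal} if $A(q-x)$ is acyclic. In that case it \emph{induces} the partial order in which $i\succ j$ when $A(q-x)$ contains a path from $i$ to $j$. All our partial orders are strict, and we identify them with sets of ordered pairs. A ranking \emph{extends} $\succ$ if $i\succ j$ implies $\pi_i<\pi_j$. A \emph{maximum} circulation maximizes $|x|$. It is a \emph{strong maximum circulation} if, subject to this, it saturates as few arcs as possible.

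\begin{observation}\label{obs}
Let $x$ be a maximal circulation, and let $\pi$ extend the induced order. Then $K\le\kappa(\pi)\le|x|\le nK$. At most $(|x|+Z)/k$ pairs are incomparable in the induced order.
\end{observation}

Indeed, $x$ saturates all backward arcs of $\pi$ and all arcs between incomparable alternatives. Also, $x$ decomposes into flows on simple cycles. Each cycle has at most $n$ arcs, at least one of which is backward in a fixed Kemeny ranking.

\medskip\noindent\textbf{Network flow.}
Let $c_{ij}$ be integer profits, and consider maximizing $\sum c_{ij}x_{ij}$ over circulations. Given prices $y\in\mathbb R^V$, write $\bar c_{ij}=c_{ij}-y_i+y_j$. A circulation is optimal if and only if some prices satisfy
\begin{equation}\label{eq:cs}
\bar c_{ij}>0\ \Rightarrow\ x_{ij}=q_{ij},\qquad\qquad \bar c_{ij}<0\ \Rightarrow\ x_{ij}=0.
\end{equation}
Such \emph{optimal prices} satisfy \eqref{eq:cs} with every optimal circulation \citep[see][]{amo}. Both implications hold trivially for pairs outside $A$.

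If $|c_{ij}|\le n$, an integral optimal circulation and integral optimal prices can be found in $O(nm\log(n^2/m)\log n)$ time, using the algorithm of \citet{gt} and a shortest path computation. By \citet[Theorem~2.1]{wice}, they can also be found in $O((n+m)\log^{O(1)}(n+k))$ expected time.

\section{Guided Circulations and Strong Guided Circulations}\label{sec:guided}

A \emph{guide} is a partial order $P$ on $V$. A circulation is \emph{$P$-guided} if it maximizes $\sum c_{ij}x_{ij}$ for the profits
\begin{equation}\label{eq:profit}
c_{ij}=\begin{cases}-1&\text{if }(i,j)\in P,\\ n&\text{otherwise.}\end{cases}
\end{equation}
The \emph{Borda guide} is $P=\{(i,j):b_i>b_j\}$. It leaves alternatives with equal scores incomparable, so no ties are broken.

This section shows that every guide determines a unique partial order (Subsection~\ref{sec:unique}), which one flow computation finds (Subsection~\ref{sec:compute}). The averaging argument and the optimality conditions are those of \citet{agho}, who treat $P=\emptyset$.

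\subsection{Uniqueness of the Induced Partial Order}\label{sec:unique}

Let $A_P$ be the set of arcs left unsaturated by at least one $P$-guided circulation. A $P$-guided circulation $x$ is \emph{strong} if $A(q-x)=A_P$.

\begin{lemma}\label{lem:unique}
Every $P$-guided circulation is maximal, and a strong one exists. All strong $P$-guided circulations induce the same partial order, which is the union of the orders induced by all $P$-guided circulations.
\end{lemma}

\begin{proof}
Since $P$ is acyclic, every simple cycle has an arc outside $P$, and so has profit at least $n-(n-1)>0$. An optimal circulation therefore leaves no cycle. If $A_P=\emptyset$, every $P$-guided circulation is strong. Otherwise, choose for each arc of $A_P$ a $P$-guided circulation that leaves it unsaturated. Their average is $P$-guided and strong. The last assertion follows because $A(q-x)\subseteq A_P$ for every $P$-guided $x$, with equality when $x$ is strong.
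\end{proof}

We call this order, the transitive closure of $A_P$, the \emph{$P$-guided order}.

\subsection{Constructing a Strong Guided Circulation with One Flow}\label{sec:compute}

A circulation $x$ and prices $y$ satisfy \emph{strong complementary slackness} if \eqref{eq:cs} holds and, in addition, every saturated arc of $A$ has $\bar c_{ij}>0$. The following algorithm uses the standard residual graph in place of the perturbation of \citet{agho}.

\medskip
\noindent\underline{\sf Algorithm 1}:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[01.] Find an integral $P$-guided circulation $x$ and integral optimal prices $y$.
\item[02.] Form a multigraph $H$ on $V$. For each $(i,j)\in A$ with $\bar c_{ij}=0$, include a forward copy $(i,j)$ if $x_{ij}<q_{ij}$, and a reverse copy $(j,i)$ if $x_{ij}>0$.
\item[03.] Find the strongly connected components of $H$. On the arcs inside components, find a flow $\phi$ that is conserved at every node and satisfies $1\le\phi\le4m+1$.
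\item[04.] Obtain $x^*$ from $x$ by adding $\phi/(4m+2)$ for forward copies and subtracting it for reverse copies.
\item[05.] Number the components from $0$ so that arcs of $H$ between components lead to smaller numbers. Put $y^*_i=y_i+h_i/n$, where $h_i\le n-1$ is the number of the component of $i$.
\end{enumerate}

\begin{lemma}\label{lem:compute}
Algorithm 1 takes one minimum cost flow computation and $O(n+m)$ further operations. Its output $x^*$ is a strong $P$-guided circulation. A circulation is strong $P$-guided if and only if it satisfies strong complementary slackness with some prices, and $y^*$ serves for all of them.
\end{lemma}

\begin{proof}
For line 03, choose in each component a root, a spanning out-tree and a spanning in-tree. For each arc inside the component, send one unit from the root to its tail, across the arc, and back to the root. Since $H$ has at most $2m$ arcs, $1\le\phi\le4m+1$. The flows on tree arcs are found from subtree sums in linear time.

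Let $A^0$ consist of the arcs of $A$ that have $\bar c_{ij}=0$ and both ends in one component. Each copy changes the flow by an amount in $(0,1)$, and $x$ and $q$ are integral. Hence $0<x^*<q$ on $A^0$, while $x^*=x$ elsewhere. By \eqref{eq:cs}, $x^*$ is optimal. Any optimal circulation differs from $x$ by flows on cycles of $H$, so it agrees with $x^*$ outside $A^0$. Thus $x^*$ is strong.

Replacing $y$ by $y^*$ adds $(h_j-h_i)/n\in(-1,1)$ to $\bar c_{ij}$. This preserves all nonzero signs, as well as the zeros on $A^0$. An arc with $\bar c_{ij}=0$ that joins different components has only one copy in $H$. Either it is saturated and $h_j>h_i$, or it carries no flow and $h_j<h_i$. So $y^*$ is optimal, and its reduced profits on $A$ are positive exactly on $A\setminus A_P$. It therefore satisfies strong complementary slackness with every strong $P$-guided circulation.

Conversely, suppose that a circulation satisfies strong complementary slackness. It is then optimal, and by \eqref{eq:cs} every optimal circulation saturates the arcs that it saturates. Hence it is strong.
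\end{proof}

\subsubsection{An Illustrative Example}\label{sec:example}

Let $n\ge5$ and $k=1$. Put one vote on $(i,j)$ for each $i<j$, except that the vote between $1$ and $n$ is $(n,1)$. This graph is complete. Every cycle uses $(n,1)$, so $K=1$, and a minimum maximal circulation removes three votes.

The only maximum circulation is the cycle $1\to2\to\dots\to n\to1$. It removes $nK$ votes, the largest number allowed by Observation~\ref{obs}. It leaves every consecutive pair incomparable. The ranking $2,1,4,3,\dots$ extends the induced order and contradicts $\lfloor n/2\rfloor+1$ votes.

The Borda scores satisfy $b_1=b_2>b_3>\dots>b_{n-1}=b_n$. The arcs with profit $n$ are thus $(1,2)$, $(n-1,n)$ and $(n,1)$. The only Borda-guided circulation is $1\to2\to n-1\to n\to1$. It removes four votes and leaves only $\{1,2\}$ and $\{n-1,n\}$ incomparable.

A loss of order $n$ also occurs with transitive ballots. Let at least $n^2/4$ voters submit the ranking $1,\dots,n$, and let one voter submit its reverse, so that $K=\binom n2$. For each $i<j$, send one unit around $i\to i+1\to\dots\to j\to i$. Arc $(t,t+1)$ then carries $t(n-t)\le n^2/4$ units, so this flow is feasible. A maximum circulation therefore removes at least $\sum_{i<j}(j-i+1)=K(n+4)/3$ votes.

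\section{Bounding the Number of Votes Removed}\label{sec:bound}

A guided circulation never uses two consecutive arcs of the guide when the direct arc has spare capacity. We show that a flow with this kind of transitivity is far from balanced. In a circulation, that imbalance must be offset by votes that do not follow the guide.

\subsection{Closed Arrays}

Call an array $w$ \emph{closed} if $0\le w\le k$, its support is acyclic, and
\[
w_{ij}>0\ \text{ and }\ w_{jl}>0\quad\Longrightarrow\quad w_{il}=k.
\]
For arrays with values in $\{0,k\}$, the next lemma says that a partial order has a directed cut containing half of its comparable pairs. We recall this as a known fact and claim no credit for it. For the inversions of a permutation it is the inequality of \citet{dg} between Kendall's distance and Spearman's footrule. We prove the fractional form that we need.

\begin{lemma}\label{lem:closed}
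Every closed array $w$ satisfies $|w|\le\|\partial w\|_1$.
\end{lemma}

\begin{proof}
We use induction on the number of nodes, the case of one node being trivial. Write $\beta=\partial w$. If $w_{ij}>0$, then $w_{ji}=0$, and every other node $l$ has $w_{il}\ge w_{jl}$ and $w_{lj}\ge w_{li}$. Hence
\begin{equation}\label{eq:gap}
w_{ij}>0\quad\Longrightarrow\quad\beta_i-\beta_j\ge2w_{ij}.
\end{equation}
Choose $v$ with $|\beta_v|$ minimum. By reversing all pairs if necessary, we may assume $\beta_v\ge0$.

If $w_{iv}>0$, then \eqref{eq:gap} gives $\beta_i\ge w_{iv}$. If $w_{vj}>0$, then $\beta_j\le\beta_v-2w_{vj}<\beta_v$. The choice of $v$ now forces $\beta_j\le-\beta_v$, and adding these two upper bounds gives $\beta_j\le-w_{vj}$.

Deleting $v$ therefore lowers $|\beta_i|$ by exactly $w_{iv}+w_{vi}$ for each $i\ne v$. So $\|\partial w\|_1$ falls by at least as much as $|w|$ does. The remaining array is closed, and induction applies.
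\end{proof}

\subsection{A Bound for Every Guide}

\begin{lemma}\label{lem:transfer}
For every guide $P$, every $P$-guided circulation $x$ satisfies
\[
|x|\le3\sum_{(i,j)\notin P}q_{ij}+\sum_{(i,j)\in P}(k-q_{ij}).
\]
In particular, if $P$ is the linear order of a ranking $\pi$, then $|x|\le4\kappa(\pi)+Z$.
\end{lemma}

\begin{proof}
Fix optimal prices $y$. For $(i,j)\in P$ we have $\bar c_{ij}=y_j-y_i-1$. On these pairs put $w_{ij}=k$ if $\bar c_{ij}>0$, and $w_{ij}=x_{ij}$ otherwise. By \eqref{eq:cs}, $w_{ij}>0$ implies $y_j-y_i\ge1$. If also $w_{jl}>0$, then $(i,l)\in P$ and $y_l-y_i\ge2$, so $w_{il}=k$. Thus $w$ is closed.

Write $x=x'+x''$, with $x'$ supported on $P$ and $x''$ supported outside $P$. Put $g=w-x'$. By \eqref{eq:cs}, $0\le g_{ij}\le k-q_{ij}$ on $P$. Since $\partial w=\partial g-\partial x''$, Lemma~\ref{lem:closed} gives
\[
|x'|+|g|=|w|\le2|g|+2|x''|.
\]
Hence $|x|\le3|x''|+|g|$, which proves the first claim. For a ranking, the two sums in the statement are $\kappa(\pi)$ and $\kappa(\pi)+Z$.
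\end{proof}

\subsection{The Borda Guide}

A guided order need not agree with its guide. For instance, take one alternative $v$, a regular tournament $S$ on five alternatives, and any tournament $S'$ on four more. Let $v$ beat $S$, let $S$ beat $S'$, and let $S'$ beat $v$. Then $b_v=1$, while each member of $S$ has score $3$. Removing a circulation preserves scores, so some vote for $v$ over a member of $S$ always survives.

To allow for such disagreements and obtain a small constant, we compare the circulation directly with a Kemeny ranking.

\begin{theorem}\label{thm:main}
For every vote graph, the following hold for the Borda guide.
\begin{enumerate}
\item All strong guided circulations are maximal and induce the same partial order. This order is the union of the orders induced by all guided circulations, and the rule is neutral.
\item A strong guided circulation, and prices certifying it by strong complementary slackness, are found by one minimum cost flow computation with costs of magnitude at most $n$, plus $O(n+m)$ operations.
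\item Every guided circulation $x$ satisfies $|x|\le8K+4Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts 1 and 2 follow from Lemmas~\ref{lem:unique} and~\ref{lem:compute}. The profits on $A$ are computed in linear time, and neither $P$ nor $A_P$ depends on the labels.

For part 3, fix optimal prices $y$. For the analysis only, name the alternatives $1,\dots,n$ in the order of a Kemeny ranking. For $u<v$ put
\[
p_{uv}=\tfrac12(k-q_{uv}+q_{vu})=q_{vu}+\tfrac12(k-q_{uv}-q_{vu}).
\]
Then $|p|=K+Z/2$, so we must show that $|x|\le8|p|$.

\smallskip\noindent\emph{Step 1: the inversions of the guide.}
This step follows \citet{cfr}. Since $q_{uv}-q_{vu}=k-2p_{uv}$ for $u<v$, we have
\[
b_u=k(n+1)-2s_u,\qquad\text{where } s_u=ku+\partial p(u).
\]
Let $\sigma$ rank the alternatives by increasing $s_u$, placing the larger index first in case of a tie. Its set of inversions is
\[
U=\{(u,v):u<v,\ b_u\le b_v\}.
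\]
Let $r$ be the array equal to $k$ on $U$. Counting the inversions at $u$ gives $\partial r(u)=k(\sigma_u-u)$. Matching two lists of numbers in sorted order minimizes their $\ell_1$ distance, so
\begin{equation}\label{eq:sort}
\|\partial r-\partial p\|_1=\sum_u|k\sigma_u-s_u|\le\sum_u|ku-s_u|=\|\partial p\|_1\le2|p|.
\end{equation}
The relation $U$ is transitive and acyclic, so $r$ is closed. Lemma~\ref{lem:closed} and \eqref{eq:sort} give
\begin{equation}\label{eq:r}
|r|\le\|\partial r\|_1\le4|p|.
\end{equation}

\smallskip\noindent\emph{Step 2: a closed array built from the circulation.}
For $u<v$ define
\[
a_{uv}=\begin{cases}k&\text{if }\bar c_{uv}>0,\\ x_{uv}&\text{otherwise,}\end{cases}
\qquad\qquad e_{uv}=a_{uv}-x_{uv}+x_{vu}.
\]
Since $\partial x=0$, we have $\partial a=\partial e$. For $u<v$, put $w_{uv}=a_{uv}$ if $(u,v)\notin U$, and put $w_{vu}=k-a_{uv}$ if $(u,v)\in U$. Then $0\le w\le k$, and
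\begin{equation}\label{eq:w}
\partial w=\partial a-\partial r=\partial e-\partial r,\qquad |a|\le|w|+|r|.
\end{equation}

We claim that $w$ is closed. It is supported on pairs $(i,j)$ with $\sigma_i<\sigma_j$, so its support is acyclic. For such a pair, let $\theta_{ij}=1$ if $i<j$, and $\theta_{ij}=n$ if $i>j$. We check that
\begin{equation}\label{eq:theta}
w_{ij}>0\ \Rightarrow\ y_j-y_i\ge\theta_{ij},\qquad\qquad y_j-y_i>\theta_{ij}\ \Rightarrow\ w_{ij}=k.
\end{equation}
If $i<j$, then $(i,j)\notin U$, so $(i,j)\in P$. Here $\bar c_{ij}=y_j-y_i-1$ and $w_{ij}=a_{ij}$, and \eqref{eq:theta} follows from \eqref{eq:cs} and the definition of $a$. If $i>j$, then $(j,i)\in U$, so $(j,i)\notin P$. Here $\bar c_{ji}=n-(y_j-y_i)$ and $w_{ij}=k-a_{ji}$. Thus $w_{ij}>0$ forces $\bar c_{ji}\le0$, while $\bar c_{ji}<0$ forces $a_{ji}=x_{ji}=0$. This proves \eqref{eq:theta}.

Now suppose $w_{ij}>0$ and $w_{jl}>0$. If $\theta_{ij}=\theta_{jl}=1$, then $i<j<l$ and $\theta_{il}=1$. Otherwise $\theta_{ij}+\theta_{jl}\ge n+1$. In both cases $y_l-y_i\ge\theta_{ij}+\theta_{jl}>\theta_{il}$, so $w_{il}=k$. This proves the claim.

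Lemma~\ref{lem:closed}, together with \eqref{eq:w} and \eqref{eq:sort}, yields
\[
|w|\le\|\partial e-\partial p\|_1+\|\partial p-\partial r\|_1\le2|e-p|+2|p|.
\]
By \eqref{eq:r} and \eqref{eq:w}, it follows that $|a|\le6|p|+2|e-p|$. Therefore
\begin{equation}\label{eq:pairs}
|x|\le6|p|+\sum_{u<v}\Big[x_{uv}+x_{vu}-a_{uv}+2|e_{uv}-p_{uv}|\Big].
\end{equation}

\smallskip\noindent\emph{Step 3: each bracket is at most $2p_{uv}$.}
Suppose first that $\bar c_{uv}>0$. Then $a_{uv}=k\ge x_{uv}+x_{vu}$. Also $x_{uv}=q_{uv}$, so $e_{uv}=k-q_{uv}+x_{vu}$ lies in $[0,2p_{uv}]$. The bracket is thus at most $2p_{uv}$.

Otherwise $a_{uv}=x_{uv}$ and $e_{uv}=x_{vu}\le q_{vu}\le p_{uv}$. The bracket then equals $2p_{uv}-x_{vu}\le2p_{uv}$.

Summing in \eqref{eq:pairs} gives $|x|\le8|p|=8K+4Z$.
\end{proof}

Observation~\ref{obs} converts this bound into guarantees on the outcome.

\begin{corollary}\label{cor:complete}
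On a complete vote graph, every ranking that extends the Borda-guided order contradicts at most $8K$ votes, and the order leaves at most $8K/k$ pairs incomparable.
\end{corollary}

\citet{agho} suggest canceling opposite votes first, so that a Condorcet winner is elected. This costs little in our bound.

\begin{corollary}\label{cor:condorcet}
Remove $\min\{q_{ij},q_{ji}\}$ votes in each direction from every pair, and apply the Borda-guided rule to what remains. The resulting rule is neutral, gives a unique partial order, and removes at most $10K+4Z$ votes in total. If a set $S$ satisfies $q_{ij}>q_{ji}$ for all $i\in S$ and $j\notin S$, then $i\succ j$ for all such pairs.
\end{corollary}

\begin{proof}
Let $T=\sum_{\{i,j\}}\min\{q_{ij},q_{ji}\}\le K$. The cancellation does not depend on the labels. It removes $2T$ votes, lowers $\kappa(\pi)$ by $T$ for every $\pi$, and raises $Z$ by $2T$. By Theorem~\ref{thm:main}, the total removed is at most
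\[
2T+8(K-T)+4(Z+2T)\le10K+4Z.
\]
After the cancellation no arc enters $S$, so no circulation uses an arc leaving $S$. All these arcs survive.
\end{proof}

\section{Sparse Vote Graphs and the Cycle Packing Guide}\label{sec:packing}

When most pairs receive no votes, every maximal circulation may remove $nK$ votes. We can still ask that the surviving preferences be compatible with a good ranking.

The strong maximum circulation can fail this test. Let $n=2t+1$. Put $t$ votes on each arc of the cycle $1\to2\to\dots\to n\to1$, and one vote on $(i+1,i)$ for $i=1,\dots,t$. The ranking $1,\dots,n$ shows that $K\le2t$. The only simple cycles are the long cycle and $t$ cycles of length two. With $\lambda\le t$ units on the long cycle, at most $n\lambda+2t\min\{1,t-\lambda\}$ votes can be removed, and this is strictly increasing in $\lambda$. So the only maximum circulation saturates the long cycle, and it induces $t+1\succ t\succ\dots\succ1$. Every extension contradicts at least $t^2\ge K(n-1)/4$ votes.

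\subsection{Definition and Approximation Guarantee}

We obtain a guide by counting cycles in place of votes. With $C$ ranging over the simple cycles of the vote graph, consider the dual linear programs
\begin{equation}\label{eq:lp}
\nu=\max_{\lambda\ge0}\Big\{\sum_C\lambda_C:\ \sum_{C\ni a}\lambda_C\le q_a\ \ \forall a\in A\Big\}
=\min_{d\ge0}\Big\{\sum_{a\in A}q_ad_a:\ \sum_{a\in C}d_a\ge1\ \ \forall C\Big\}.
\end{equation}
The backward arcs of any ranking give a feasible $d$, so $\nu\le K$. This is a familiar lower bound for Kemeny's method \citep{cdk}. We use the following theorem of \citet{enss}, which builds on \citet{seymour}. For any nonnegative arc weights $q$, one can find in polynomial time a set of arcs that meets every cycle and has weight at most $\rho_n\nu$, where $\rho_n=O(\log n\log\log n)$.

Let $F$ be the set of arcs with $d_a=0$ in every optimal $d$. By averaging, we may fix an optimal $d$ that vanishes exactly on $F$. We regard $d_a$ as the length of $a$. Every nonempty closed walk has length at least $1$, so $F$ is acyclic. The \emph{cycle packing guide} $P$ is the transitive closure of $F$.

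We also fix an optimal $\lambda$. By complementary slackness, the corresponding circulation $x^\lambda$ saturates every arc outside $F$, and every cycle with $\lambda_C>0$ has length exactly $1$.

\begin{lemma}\label{lem:extend}
The cycle packing guide $P$ can be computed in polynomial time, and it contains the $P$-guided order. A ranking $\pi$ that extends $P$ and has $\kappa(\pi)\le\rho_nK$ can be found in polynomial time.
\end{lemma}

\begin{proof}
The constraints on $d$ can be separated by finding a shortest cycle. We can therefore compute $\nu$, and then maximize each $d_a$ over the optimal solutions, in polynomial time. This determines $F$.

Let $x$ be $P$-guided. Decompose $x^\lambda-x$ into flows on simple residual cycles of $x$, each traversing its arcs in the direction given by the sign of $x^\lambda-x$. Since $x^\lambda$ saturates the arcs outside $P$, these cycles use such arcs only forward. A cycle using one would have profit at least $n-(n-1)>0$, contrary to the optimality of $x$. So $x$ also saturates every arc outside $P$, and $A_P\subseteq P$.

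Finally, raise the weights of the arcs of $F$ above $\rho_n\nu$. Since $d$ vanishes on $F$, the value of \eqref{eq:lp} is unchanged. The cited algorithm then returns a set of weight at most $\rho_n\nu$, which must avoid $F$. A topological order of the remaining arcs is the required ranking.
\end{proof}

\subsection{The Linear Program Leaves Few Pairs Undecided}

To apply Lemma~\ref{lem:transfer}, we need to bound the number $\gamma$ of unordered pairs that are incomparable in $P$. Let $\alpha_v$ be the number of alternatives above $v$ in $P$, and let $\delta_v$ be the number of other alternatives incomparable with $v$. Every ranking that extends $P$ places $v$ in the interval
\[
I_v=[\alpha_v+1,\ \alpha_v+\delta_v+1].
\]

\begin{lemma}\label{lem:bags}
Incomparable alternatives have intersecting intervals. Moreover, there is a family of subsets of $V$, called bags, with $\sum_B|B|^2\le96\gamma$, such that any two or more alternatives with pairwise intersecting intervals lie in a common bag.
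\end{lemma}

\begin{proof}
Let $u$ and $v$ be incomparable. An alternative above $u$ is neither $v$ nor below $v$, so $\alpha_u\le\alpha_v+\delta_v$. Symmetrically $\alpha_v\le\alpha_u+\delta_u$, and hence $I_u$ meets $I_v$.

Fix a ranking that extends $P$. If $I_u$ meets $I_v$ and $\delta_u\le\delta_v$, then the position of $u$ is within distance $\delta_v$ of $I_v$. There are at most $3\delta_v$ such positions besides that of $v$. So at most $3\sum_v\delta_v=6\gamma$ pairs of intervals intersect.

Sweep through the $2n$ endpoints from left to right, taking left endpoints first in case of a tie. Let $X_t$ be the set of alternatives whose intervals have begun but not ended after step $t$. Every pairwise intersecting family lies in some $X_t$. At each step, count the other intervals that are active. This counts each intersecting pair twice, so
\begin{equation}\label{eq:sweep}
\sum_t\max\{|X_t|-1,0\}\le12\gamma.
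\end{equation}

Now repeatedly take the first unused index $t$ with $\omega:=|X_t|\ge2$. Form the bag $B=X_t\cup\dots\cup X_{t+\omega-2}$, and mark these indices as used. The indices exist because sizes change by one at each step and $X_{2n}=\emptyset$. For the same reason, $|B|\le2(\omega-1)$, and these indices contribute at least
\[
(\omega-1)+(\omega-2)+\dots+1\ \ge\ |B|^2/8
\]
to \eqref{eq:sweep}. Different bags use disjoint indices, so $\sum_B|B|^2\le96\gamma$.
\end{proof}

\begin{lemma}\label{lem:gamma}
For the cycle packing guide, $k\gamma\le772K+2Z$.
\end{lemma}

\begin{proof}
Let $\pi$ be a Kemeny ranking, and sort each bag by $\pi$. Call a pair \emph{near} if it lies in some bag $B$ and its two positions within $B$ differ by at most $|B|/192$. There are at most $\sum_B|B|^2/192\le\gamma/2$ near pairs. Let $E$ be the set of arcs outside $F$ whose ends are not near.

Consider a cycle $C$ with $\lambda_C>0$. Let $\beta(C)\ge1$ be the number of its arcs that are backward in $\pi$. We claim that
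\begin{equation}\label{eq:cycle}
|C\cap E|\le386\,\beta(C).
\end{equation}
We may assume that $C$ has at least three arcs outside $F$. Deleting them splits $C$ into paths in $F$, some of which may be single nodes.

Nodes on different paths are incomparable. For suppose that $(i,j)\in P$ with $i$ and $j$ on different paths. The part of $C$ from $i$ to $j$ has positive length. Replacing it by a path in $F$ gives a closed walk of length less than $1$, which is impossible. By Lemma~\ref{lem:bags}, nodes on different paths thus have intersecting intervals.

It follows that at most one path contains two nodes with disjoint intervals. Otherwise, let $I_i$ lie to the left of $I_j$ on one path, and $I_u$ to the left of $I_v$ on another. Then
\[
\max I_i<\min I_j\le\max I_u<\min I_v\le\max I_i,
\]
a contradiction. After discarding one path, the remaining nodes therefore lie in a common bag $B$. All but two arcs of $C\setminus F$ have both ends in $B$.

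For every $v\in V$ put $f(v)=|\{u\in B:\pi_u\le\pi_v\}|/|B|$. Along $C$, the function $f$ decreases only on backward arcs, and by at most $1$ on each. Its total variation around $C$ is thus at most $2\beta(C)$. An arc of $E$ with both ends in $B$ contributes more than $1/192$ to this variation. Hence $|C\cap E|\le2+384\beta(C)$, which proves \eqref{eq:cycle}.

Since $x^\lambda$ saturates $E$, we obtain
\[
\sum_{a\in E}q_a=\sum_C\lambda_C|C\cap E|\le386\sum_C\lambda_C\beta(C)\le386K.
\]
The incomparable pairs carry at least $k\gamma-Z$ votes, all on arcs outside $F$. The near pairs carry at most $k\gamma/2$ votes. So $k\gamma-Z\le386K+k\gamma/2$.
\end{proof}

\begin{theorem}\label{thm:packing}
On every vote graph, the cycle packing guide gives a neutral polynomial time cycle-removal rule with a unique partial order. Some ranking that extends this order contradicts $O(K\log n\log\log n)$ votes, and it can be found in polynomial time. The rule removes $O(K+Z)$ votes. In particular, on complete vote graphs every extension contradicts $O(K)$ votes.
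\end{theorem}

\begin{proof}
The definition of $F$ does not depend on the labels. In view of Lemmas~\ref{lem:unique}, \ref{lem:compute} and~\ref{lem:extend} and Observation~\ref{obs}, it remains to bound $|x|$ for a $P$-guided circulation $x$.

Let $R=\sum_{(i,j)\in P}q_{ji}$. If $(i,j)\in P$ and $(j,i)\in A$, then $(j,i)$ closes a cycle with a path in $F$, so $d_{ji}\ge1$. Hence $R\le\nu\le K$. Lemmas~\ref{lem:transfer} and~\ref{lem:gamma} give
\[
|x|\le3(k\gamma+R)+(R+Z)\le2320K+7Z.\qedhere
\]
\end{proof}

We have not tried to optimize these constants.

\section{Minimum Maximal Circulations}\label{sec:minmax}

Let $\mu$ be the least number of votes in a maximal circulation. \citet{agho} show that, under the Unique Games Conjecture, $\mu$ is hard to approximate within any constant factor on general vote graphs. Since $K\le\mu$, Theorem~\ref{thm:main} gives a neutral $8$-approximation on complete vote graphs. We now determine the worst-case ratio between $\mu$ and $K$ on these graphs.

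\begin{theorem}\label{thm:four}
\begin{enumerate}
\item Every complete vote graph satisfies $K\le\mu\le4K$.
\item For every odd $n\ge3$, some complete vote graph on $n$ alternatives has $\mu\ge\frac{4n}{n+1}K>0$.
\item For each fixed $\epsilon>0$, a maximal circulation with at most $(4+\epsilon)K$ votes can be found in polynomial time on complete vote graphs.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, use Observation~\ref{obs}, and apply Lemmas~\ref{lem:unique} and~\ref{lem:transfer} with a Kemeny ranking as the guide.

For part 2, let $n=2t+1$, and give each $i$ one vote over each of $i+1,\dots,i+t$ modulo $n$. Then $\partial q=0$. For a maximal circulation $x$, the array $q-x$ is a circulation with acyclic support, so it is zero. Thus $\mu=nt$. The ranking $1,\dots,n$ has $t(t+1)/2=t(n+1)/4$ backward arcs, so $0<K\le t(n+1)/4$.

For part 3, \citet{kms} show that when $q_{ij}+q_{ji}$ is the same for all pairs, a ranking $\pi$ with $\kappa(\pi)\le(1+\epsilon/4)K$ can be found in polynomial time. Use $\pi$ as the guide and apply Lemma~\ref{lem:transfer}.
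\end{proof}

For a regular tournament, part 1 says that every ranking reverses at least a quarter of the arcs. This special case follows from \citet{hmssy}, whose extremal graphs include the one in part 2. The ranking used in part 3 may depend on the labels, so that rule need not be neutral.

\section{Conclusion}

A cycle-removal rule does not have to remove as many votes as possible in order to have a unique outcome. Uniqueness needs only a canonical linear objective that is positive on every cycle, and this leaves room to control what is removed. With profits taken from the Borda scores, the rule keeps the uniqueness, the single flow computation and the certificate of the strong maximum circulation. On complete vote graphs it lowers the worst-case number of removed votes from $nK$ to at most $8K$, where no cycle-removal rule can guarantee a constant below $4$. The cycle packing guide adds a polylogarithmic guarantee, for the best extension of the order, on all vote graphs.

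Two questions remain. The first is whether a neutral rule can attain the constant $4$ on all complete vote graphs. The second is to find the best constant when every ballot is a full ranking, since the tournament in Theorem~\ref{thm:four} does not arise from such ballots.

\end{document}
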